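# An Elementary Proof of the Error Bounds for High-dimensional Measurement Error Models with Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Kundu (2022) gave finite sample error bounds for a matrix uncertainty estimator with Lipschitz loss and noisy Gaussian covariates. Their analysis relies on a restricted eigenvalue theorem whose proof uses Gordon's comparison inequality, Gaussian concentration and peeling. We give a self-contained proof in which that theorem is replaced by a chi-square tail bound on a finite grid and one expectation. The sample size condition and tuning parameters are unchanged, the error bound is at least eight times smaller, and the assumption on the size of the measurement errors is not needed. A direct moment calculation supplies the stated tail probability for the gradient, including in misspecified models, where the usual sub-Gaussian estimate is invalid. The same lemmas cover the noiseless estimator, the Lasso analog and sign consistency.

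*Keywords:* Lipschitz loss; Maurey's empirical method; measurement error models; restricted eigenvalues.

## 1 Introduction

Covariates in imaging and genomic studies are often more numerous than the subjects and are recorded with error. The Dantzig selector (Candes and Tao, 2007) addresses the first difficulty by minimizing the $L_1$ norm under a constraint on the gradient of the loss. The matrix uncertainty selector of Rosenbaum and Tsybakov (2010) addresses the second by relaxing that constraint in proportion to the $L_1$ norm. Sørensen et al. (2018) adapted the method to generalized linear models. Ma and Kundu (2022), hereafter MK, treated smooth Lipschitz losses, which include logistic, smoothed hinge and smoothed quantile losses. Their main result, Theorem 2.2.1, bounds the estimation error in the presence of additive Gaussian noise.

The deepest ingredient in their chain of lemmas is a lower bound for the design matrix on a cone, taken from Raskutti et al. (2010). That bound is proved by a Gaussian min-max comparison, concentration of measure and peeling. Later approaches first control the design on all sparse vectors and then pass to the cone (Rudelson and Zhou, 2013). The shortest such passage we know is the transfer principle of Oliveira (2013, Lemma 5.1), also used by Lecué and Mendelson (2017, Lemma 2.7). It rests on Maurey's empirical method (Pisier, 1981). Control of all sparse vectors still needs a uniform estimate of its own. Oliveira obtains it by a PAC-Bayesian argument, and Lecué and Mendelson by VC theory. For Gaussian designs one can also use the covering argument of Baraniuk et al. (2008).

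In this article, we omit that uniform estimate. Maurey's random vector takes only finitely many values, so a union bound over those values is enough. The averaging identity we use is the one in the transfer principle. Its finite-grid form is known in quadratic optimization (Bomze and de Klerk, 2002; Nesterov, 2003; de Klerk et al., 2015), and union bounds over Maurey-type nets appear in work on restricted isometries (Haviv and Regev, 2015). We claim none of these devices as new. The deterministic cone argument is also standard (Candes and Tao, 2007; Bickel et al., 2009; Rosenbaum and Tsybakov, 2010).

Our contributions are: (i) a proof of MK's theorem that uses no empirical process theory, Gaussian comparison or random matrix result; (ii) explicit and smaller error constants under fewer assumptions; and (iii) a justification of the stated gradient tail probability when the model is misspecified. The version of MK that we use states its lemmas without proofs, so our comparisons refer to those lemmas and the results they cite.

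Section 2 describes the model and states the results. Section 3 contains the proofs, and Section 4 concludes.

## 2 Error Bounds with Lipschitz Losses

Let $(x_i,y_i,u_i)$, $i=1,\dots,n$, be independent copies of $(x,y,u)$, where $x\sim N(0,\Sigma_x)$ and $u\sim N(0,\Sigma_u)$ take values in $\mathbb R^p$, $p\ge2$. As usual, independence of the error $u$ is understood as independence from the pair $(x,y)$. We observe $y_i$ and $w_i=x_i+u_i$. Let $W$ and $U$ be the matrices with rows $w_i^T$ and $u_i^T$, and let $e_1,\dots,e_p$ be the coordinate vectors.

**Definition 2.1.** A loss $f(t;y)$ is *admissible* if, as a function of $t$, it is non-negative, convex, $L$-Lipschitz and twice differentiable, and $M_2=\sup_{t,y}\partial^2f(t;y)$ is finite.

Fix an admissible loss. The target $\beta^*$ minimizes the finite risk $Ef(\langle x,\beta\rangle;y)$, and its support $s$ has at most $k$ elements, where $k\ge1$. The empirical loss and its gradient are
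$$\mathcal L_w(\beta)=\frac1n\sum_{i=1}^n f(\langle w_i,\beta\rangle;y_i),\qquad S_w(\beta)=\frac1n\sum_{i=1}^n\partial f(\langle w_i,\beta\rangle;y_i)\,w_i .$$
We write $\sigma_x^2=\|\Sigma_x\|_{op}$, $\sigma_u^2=\|\Sigma_u\|_{op}$ and
$$\Sigma_w=\Sigma_x+\Sigma_u,\qquad \ell=\lambda_{\min}(\Sigma_w)>0,\qquad \rho^2=\max_j(\Sigma_w)_{jj}.$$
MK's design constants are $\kappa_1^w=\sqrt\ell/4$ and $\kappa_2^w=9\rho$, so that $4(\kappa_2^w/\kappa_1^w)^2=5184\rho^2/\ell$.

### 2.1 Ingredients that Do Not Involve Measurement Errors

Two facts about a Gaussian sample drive the analysis. The first replaces the theorem of Raskutti et al. (2010).

**Lemma 2.1.1.** *Let $K\ge1$ and $n>5184K(\rho^2/\ell)\log p$. With probability at least $1-2e^{-n/30}$, we have $\max_j\|We_j\|_2^2/n\le\frac32\rho^2$ and*
$$\frac1n\|Wh\|_2^2\ge\frac\ell4\|h\|_2^2\qquad\text{whenever }\|h\|_1\le2\sqrt K\,\|h\|_2. \tag{1}$$

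The second controls the gradient at the true coefficient.

**Lemma 2.1.2.** *Let $(a_i,g_i)$ be independent copies of $(a,g)$, where $|a|\le1$, $g\sim N(0,\Gamma)$ in $\mathbb R^p$, $\|\Gamma\|_{op}\le1$ and $E(ag)=0$. If $\alpha>1$ and $n\ge64\log p$, then*
$$P\Big(\Big\|\frac1n\sum_{i=1}^na_ig_i\Big\|_\infty>\sqrt{\frac{2\alpha\log p}n}\Big)\le2p^{1-\alpha}+4e^{-n/(120\alpha)^2}.$$

**Remark 2.1.1.** If $E(a\mid g)=0$, as happens in correctly specified logistic regression, the proof takes one line. Convexity gives $e^{tag_j}\le\cosh(tg_j)+a\sinh(tg_j)$, so $Ee^{tag_j}\le e^{t^2/2}$, and Chernoff's inequality gives the bound $2p^{1-\alpha}$. MK assume only that $\beta^*$ minimizes the risk, which yields the weaker condition $E(ag)=0$. Then $Ee^{tag_j}\le e^{t^2/2}$ can fail, and Lemma 2.1.2 takes its place.

### 2.2 Case with Measurement Errors

Choose $\phi_1>2L^2(\sigma_x^2+\sigma_u^2)$ and $\phi_2\ge2n\sigma_u^2$, and put
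$$\lambda=\sqrt{\frac{\phi_1\log p}n},\qquad\gamma=M_2\sqrt{\frac{\phi_2\log n}n}.$$
MK's estimator is any
$$\hat\beta^w\in\operatorname*{argmin}_{\beta\in\mathbb C^w}\|\beta\|_1,\qquad\mathbb C^w=\{\beta:\|S_w(\beta)\|_\infty\le\lambda+\gamma\|\beta\|_1\}.$$
We abbreviate
$$\mu=\lambda+\gamma\|\beta^*\|_1,\qquad\alpha=\frac{\phi_1}{2L^2(\sigma_x^2+\sigma_u^2)}>1,\qquad\delta=2p^{1-\alpha}+7e^{-n/(120\alpha)^2}.$$
The conditions are as follows.

*(C1)* $n>4(\kappa_2^w/\kappa_1^w)^2k\log p$.

*(C2)* $\partial^2f(\langle w_i,\beta^*+h\rangle;y_i)\ge M_1^w>0$ for all $i$ and all $\|h\|_1\le2\|\beta^*\|_1$.

*(C3)* All diagonal entries of $W^TW/n$ are at most one, or all diagonal entries of $\Sigma_w$ are at most one.

Conditions (C1) and (C2) are MK's. Condition (C3) includes their standardization assumption (A2), whether it is read in the sample or in the population. Since (C2) and (C3) refer to the sample, we exhibit an event of high probability on which they imply the conclusions. In particular, $M_1^w$ may depend on the data.

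**Lemma 2.2.1.** *Let $K\ge1$ and $n>4(\kappa_2^w/\kappa_1^w)^2K\log p$. There is an event of probability at least $1-\delta$ on which (1) holds and on which (C3) implies $\|S_w(\beta^*)\|_\infty\le\mu$.*

The last inequality says that $\beta^*\in\mathbb C^w$. The main theorem follows from it and (1) by a deterministic argument.

**Theorem 2.2.1.** *Assume (C1), and let*
$$\tau_w=\frac{M_1^w}2\Big(\kappa_1^w-2\kappa_2^w\sqrt{\frac{k\log p}n}\Big)^2.$$
*On an event of probability at least $1-\delta$, conditions (C2) and (C3) imply that $\hat\beta^w$ exists and that every choice of it satisfies*
$$\|\hat\beta^w-\beta^*\|_2\le\frac{16\sqrt k\,\mu}{M_1^w\ell}\le\frac{\sqrt k\,\mu}{2\tau_w},\qquad\|\hat\beta^w-\beta^*\|_1\le2\sqrt k\,\|\hat\beta^w-\beta^*\|_2 .$$

**Remark 2.2.1.** MK's Theorem 2.2.1 asserts the $L_2$ bound $4\sqrt k\,\mu/\tau_w$ and the same $L_1$ bound, with failure probability at most
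$$2p^{1-\alpha}+c_1'e^{-c_2'n}+2n^{1-\phi_2/(2n\sigma_u^2)} \tag{2}$$
for unspecified positive constants $c_1',c_2'$. Our theorem gives this with $c_1'=7$ and $c_2'=(120\alpha)^{-2}$. Neither the last term of (2) nor their assumption (A1), that $n\sigma_u^2=O(1)$, is needed. Taking $\Sigma_u=0$ and $\phi_2=0$ gives their noiseless Theorem 2.1.1, and in that case the proof does not use (C3) or $M_2$.

**Remark 2.2.2.** Our $c_2'$ depends on the tuning constant $\alpha$. This is unavoidable: Section 3.5 shows that MK's statement is false if $c_1'$ and $c_2'$ are required to be absolute constants valid for all $\phi_1$. If the model is correctly specified, meaning that $E[\partial f(\langle x,\beta^*\rangle;y)\mid x]=0$, then Remark 2.1.1 gives $\delta=2p^{1-\alpha}+3e^{-n/30}$.

**Remark 2.2.3 (Sign consistency).** Let $T$ be any upper bound for $\|\hat\beta^w-\beta^*\|_1$, and set to zero every coordinate of $\hat\beta^w$ of magnitude at most $T$. This removes all coordinates outside $s$. If $\min_{j\in s}|\beta_j^*|>2T$, all coordinates in $s$ survive with the correct sign. This yields MK's sign consistency results, and it applies equally to the estimator below.

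### 2.3 Extension to Lasso Analog

With MK's choice of penalties, the Lasso analog is
$$\hat\beta_L^w\in\operatorname*{argmin}_{\|\beta\|_1\le2\|\beta^*\|_1}\big\{\mathcal L_w(\beta)+2\lambda\|\beta\|_1+\gamma\|\beta\|_1^2\big\}.$$

**Theorem 2.3.1.** *Assume $n>16(\kappa_2^w/\kappa_1^w)^2k\log p$. On an event of probability at least $1-\delta$, the following holds. If (C3) is satisfied and $\partial^2f(\langle w_i,\beta^*+h\rangle;y_i)\ge M_3^w>0$ for all $i$ and all $\|h\|_1\le3\|\beta^*\|_1$, then*
$$\|\hat\beta_L^w-\beta^*\|_2\le\frac{12\sqrt k\,\mu}{M_3^w\ell},\qquad\|\hat\beta_L^w-\beta^*\|_1\le4\sqrt k\,\|\hat\beta_L^w-\beta^*\|_2 .$$

MK's $L_2$ bound is $12\sqrt k\,\mu/\tau_L^w$, where their $\tau_L^w$ is at most $M_3^w\ell/32$. The bound above is therefore at least 32 times smaller.

## 3 Proofs

Chernoff's inequality bounds the probability that $\chi_n^2/n$ lies above $c>1$, or below $c<1$, by $(ce^{1-c})^{n/2}$. In particular,
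$$P(\chi_n^2>3n/2)\le e^{-n/22},\qquad P(\chi_n^2<n/2)\le e^{-n/22}. \tag{3}$$

### 3.1 Proof of Lemma 2.1.1

Put $r=K\rho^2/\ell\ge1$ and $m=\lceil16r\rceil+1\le18r$. Let $\mathcal G$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. Then
$$\log|\mathcal G|\le m\log(2p)\le36r\log p<n/144.$$
For fixed $v$, the variable $\|Wv\|_2^2$ is distributed as $(v^T\Sigma_wv)\chi_n^2$. By (3) and a union bound, with probability at least $1-2e^{n/144-n/22}\ge1-2e^{-n/30}$,
$$\tfrac12v^T\Sigma_wv\le\tfrac1n\|Wv\|_2^2\le\tfrac32v^T\Sigma_wv\qquad\text{for all }v\in\mathcal G.$$
Fix such a $W$. The quadratic form $Q(v)=\frac1n\|Wv\|_2^2-\frac12v^T\Sigma_wv$ is non-negative on $\mathcal G$. Taking $v=me_j$ gives the column bound and $Q(e_j)\le\rho^2$.

Given $h$ with $\|h\|_1=1$, let $\xi_1,\dots,\xi_m$ be independent, each equal to $\operatorname{sign}(h_j)e_j$ with probability $|h_j|$. Each has mean $h$, and their sum lies in $\mathcal G$. Hence
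$$0\le EQ(\xi_1+\dots+\xi_m)=m(m-1)Q(h)+m\sum_j|h_j|Q(e_j)\le m(m-1)Q(h)+m\rho^2.$$
By homogeneity, $Q(h)\ge-\rho^2\|h\|_1^2/(m-1)$ for every $h$. If $\|h\|_1^2\le4K\|h\|_2^2$, this gives
$$\frac1n\|Wh\|_2^2\ge\Big(\frac\ell2-\frac{4K\rho^2}{16r}\Big)\|h\|_2^2=\frac\ell4\|h\|_2^2.\qquad\square$$

### 3.2 Proof of Lemma 2.1.2

Write $T_j=\sum_ia_ig_{ij}$. We apply Markov's inequality to one even moment to show that
$$P\big(\max_j|T_j|>nt\big)\le1.93\,\big(p-1+e^{nt^3}\big)e^{-nt^2/2}\qquad(0<t\le1/4). \tag{4}$$
Let $q=\lfloor nt^2/2\rfloor$. If $q=0$, the right side exceeds one, so assume $q\ge1$.

*Moments of one summand.* Adding an independent $N(0,I-\Gamma)$ vector to each $g_i$ preserves the hypotheses and, by Jensen's inequality, does not decrease $ET_j^{2q}$. In bounding these moments we may therefore take $\Gamma=I$.

Put $m_{jr}=E(ag_j)^r$. For even $r$ we have $0\le m_{jr}\le\nu_r:=(r-1)!!$, with $\nu_0=1$. Also $m_{j1}=\nu_1:=0$. For odd $r\ge3$, the variables $g_1^r,\dots,g_p^r$ are orthogonal with second moment $(2r-1)!!$. Bessel's inequality applied to $a^r$ gives
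$$\sum_jm_{jr}^2\le(2r-1)!!=:\nu_r^2.$$

*Moments of the sum.* By the multinomial theorem,
$$\sum_jET_j^{2q}=(2q)!\sum_{r_1+\dots+r_n=2q}\ \sum_j\prod_i\frac{m_{jr_i}}{r_i!}.$$
If all $r_i$ are even, the sum over $j$ is at most $p\prod_i\nu_{r_i}/r_i!$. Otherwise at least two of the $r_i$ are odd. Cauchy–Schwarz on those two factors then gives the same bound without the factor $p$.

Now $\sum_r\nu_rz^r/r!=e^{z^2/2}+b(z)$, where $b(z)=\sum_{r=3,5,\dots}\nu_rz^r/r!$. This series is dominated coefficient by coefficient by $e^{z^2/2}e^{b(z)}$. Let $F(z)=p-1+e^{nb(z)}=\sum_dF_dz^d$, whose coefficients are non-negative, and let $[z^{2q}]$ denote the coefficient of $z^{2q}$. We obtain
$$\frac1{(2q)!}\sum_jET_j^{2q}\le[z^{2q}]\,e^{nz^2/2}F(z)=\sum_{d=0}^q\frac{(n/2)^{q-d}}{(q-d)!}F_{2d}\le\frac{(n/2)^q}{q!}F(t).$$
The last step uses $q!/(q-d)!\le q^d\le(nt^2/2)^d$. The nonzero coefficients of $b$ decrease from $\sqrt{15}/6<2/3$, so $b(t)\le\frac23t^3/(1-t^2)\le t^3$.

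Markov's inequality now bounds the left side of (4) by $(2q-1)!!\,(nt^2)^{-q}(p-1+e^{nt^3})$. Stirling's formula gives $(2q-1)!!\le\sqrt2\,(2q/e)^q$, and $x^{-q}e^{x/2}$ increases on $[2q,2q+2]$. Thus
$$(2q-1)!!\,(nt^2)^{-q}e^{nt^2/2}\le\sqrt2\,e\Big(\frac q{q+1}\Big)^q\le\frac e{\sqrt2}<1.93,$$
which proves (4).

*Conclusion.* Take $t=\sqrt{2\alpha\log p/n}$, so that $e^{-nt^2/2}=p^{-\alpha}$.

- If $t\le1/(60\alpha)$, then $e^{nt^3}=p^{2\alpha t}\le p^{1/30}\le1+p/30$. The bound (4) is at most $1.93\cdot\frac{31}{30}\,p^{1-\alpha}\le2p^{1-\alpha}$.
- If $1/(60\alpha)<t\le1/4$, the bound (4) is at most $2p^{1-\alpha}+2e^{-nt^2/4}\le2p^{1-\alpha}+2e^{-n/(120\alpha)^2}$.
- If $t>1/4$, use (4) at $1/4$ to get $2pe^{-n/32}+2e^{-n/64}\le4e^{-n/64}$. $\square$

### 3.3 Proof of Lemma 2.2.1

Let $A_i=\partial f(\langle x_i,\beta^*\rangle;y_i)$, so that $|A_i|\le L$. The Lipschitz property permits differentiation of the risk under the expectation, and optimality of $\beta^*$ gives $E(A_ix_i)=0$. Independence gives $E(A_iu_i)=0$. Write
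$$S_w(\beta^*)=\frac1n\sum_iA_iw_i+\frac1nW^TD,\qquad D_i=\partial f(\langle w_i,\beta^*\rangle;y_i)-A_i,$$
and note that $|D_i|\le M_2|\langle u_i,\beta^*\rangle|$.

Apply Lemma 2.1.1, apply Lemma 2.1.2 with $a_i=A_i/L$ and $g_i=w_i/\sqrt{\sigma_x^2+\sigma_u^2}$, and apply (3) to $U\beta^*$. With probability at least $1-\delta$, the conclusions of Lemma 2.1.1 hold together with
$$\Big\|\frac1n\sum_iA_iw_i\Big\|_\infty\le\lambda,\qquad\frac1n\|U\beta^*\|_2^2\le\frac32\sigma_u^2\|\beta^*\|_1^2.$$
On this event, either form of (C3) gives $\max_j\|We_j\|_2^2/n\le3/2$. By Cauchy–Schwarz,
$$\frac1n\|W^TD\|_\infty\le\frac32M_2\sigma_u\|\beta^*\|_1\le\gamma\|\beta^*\|_1,$$
because $\gamma\ge M_2\sigma_u\sqrt{2\log n}$ and $n>5184\log2$. $\square$

### 3.4 Proofs of Theorems 2.2.1 and 2.3.1

We use two deterministic facts. First, the triangle inequality gives
$$\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h_{s^c}\|_1-\|h_s\|_1. \tag{5}$$
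Second, if $\partial^2f(\langle w_i,\beta^*+\theta h\rangle;y_i)\ge M$ for all $i$ and all $0\le\theta\le1$, the mean value theorem gives
$$\langle S_w(\beta^*+h)-S_w(\beta^*),h\rangle\ge\frac Mn\|Wh\|_2^2. \tag{6}$$

*Proof of Theorem 2.2.1.* Work on the event of Lemma 2.2.1 with $K=k$. The closed set $\mathbb C^w$ contains $\beta^*$, so $\hat\beta^w$ exists and $\|\hat\beta^w\|_1\le\|\beta^*\|_1$. Consequently $\|S_w(\hat\beta^w)\|_\infty\le\mu$, and $h=\hat\beta^w-\beta^*$ satisfies $\|h\|_1\le2\|\beta^*\|_1$. By (5),
$$\|h\|_1\le2\|h_s\|_1\le2\sqrt k\,\|h\|_2,$$
which is the $L_1$ bound. Combining (1), (C2) and (6),
$$\frac{M_1^w\ell}4\|h\|_2^2\le\langle S_w(\hat\beta^w)-S_w(\beta^*),h\rangle\le2\mu\|h\|_1\le4\sqrt k\,\mu\|h\|_2 .$$
This is the first $L_2$ bound. The second follows because (C1) gives $0<\tau_w\le M_1^w(\kappa_1^w)^2/2=M_1^w\ell/32$. $\square$

*Proof of Theorem 2.3.1.* Use Lemma 2.2.1 with $K=4k$. Put $h=\hat\beta_L^w-\beta^*$, so that $\|h\|_1\le3\|\beta^*\|_1$, and put $J(t)=2\lambda t+\gamma t^2$. Moving from $\hat\beta_L^w$ towards $\beta^*$ cannot decrease the objective. Convexity, the identity $J'(\|\beta^*\|_1)=2\mu$ and (5) therefore give
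$$\langle S_w(\hat\beta_L^w),h\rangle\le J(\|\beta^*\|_1)-J(\|\hat\beta_L^w\|_1)\le2\mu(\|h_s\|_1-\|h_{s^c}\|_1).$$
Adding $-\langle S_w(\beta^*),h\rangle\le\mu\|h\|_1$ and using (6), we find
$$0\le\frac{M_3^w}n\|Wh\|_2^2\le\mu(3\|h_s\|_1-\|h_{s^c}\|_1).$$
Hence $\|h\|_1\le4\|h_s\|_1\le4\sqrt k\,\|h\|_2$. Now (1) gives $\frac14M_3^w\ell\|h\|_2^2\le3\sqrt k\,\mu\|h\|_2$. $\square$

### 3.5 The Example for Remark 2.2.2

This example is not used in the proofs above. It relies on the following consequence of Cramér's theorem (Petrov, 1975, Chapter VIII). Let $Z_i$ be independent copies of a variable $Z$ with mean zero, variance one and a moment generating function that is finite near zero. For $1\le z=O(n^{1/4})$,
$$\log P(\sqrt n\,\bar Z>z)=-\frac{z^2}2+\frac{z^3EZ^3}{6\sqrt n}+O(\log n).$$

Take $p=2$, $k=1$, $\Sigma_x=I$ and $\Sigma_u=0$. Writing $x_1$ for the first coordinate of $x$, set
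$$y=\operatorname{sign}\{x_1(x_1^2-2\log2)\},\qquad f(t;y)=\Big(1-\frac1n\Big)\log(1+e^{n+yt})+\frac{\log\cosh(nt)}{n^2}.$$
This loss is admissible with $L=1$ and $M_2\le2$. It satisfies $\partial^2f(0;y)\ge1$, and $|\partial f(t;y)-y|\le3/n$ for $|t|\le n/2$.

Direct integration shows that $Z=yx_1$ has mean zero and variance one, and that $EZ^3=E|x_1(x_1^2-2\log2)|>0$. Since $\partial f(0;y)$ is a constant multiple of $y$ and $E(yx)=0$, we have $\beta^*=0$. Conditions (C1)–(C3) hold for large $n$ with $M_1^w=1$.

Choose $\phi_1=\sqrt n/\log2$ and $\phi_2=n^{-2}$. Then $\lambda=n^{-1/4}$, $\gamma\le1/n$ for large $n$, and MK's error bound is $O(n^{-1/4})$. Outside an event of exponentially small probability, $\max_i\|x_i\|_\infty\le n/2$ and $n^{-1}\sum_i|x_{i1}|\le1$. In that case the first coordinate of $S_w(\beta)$ is within $3/n$ of $\bar Z$ for all $\|\beta\|_1\le1$. If also $\bar Z>\lambda+4/n$, no such $\beta$ is feasible, and the error bound fails.

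By Cramér's theorem, the probability of failure is at least
$$\exp\{-\sqrt n/2+n^{1/4}EZ^3/6-O(\log n)\}.$$
The last term of (2) vanishes here, so (2) equals $4e^{-\sqrt n/2}+c_1'e^{-c_2'n}$. For any fixed $c_1',c_2'>0$, this is smaller than the failure probability when $n$ is large. $\square$

## 4 Discussions

The error bounds rest on two finite calculations: the mean of a quadratic form over a random grid point, and one even moment of the gradient. The first replaces the restricted eigenvalue theory used in earlier analyses. The second is needed only to retain MK's exact tail exponent under misspecification, and Remark 2.1.1 suffices for correctly specified models.

Lemma 2.1.1 uses Gaussianity only through the tail bound (3) for a fixed vector. Its proof therefore applies, with different constants, to any design satisfying a comparable bound. We have kept MK's curvature condition (C2) as a hypothesis. For losses whose second derivative decays in the tails, $M_1^w$ can be small, and this limits the present bounds just as it limits the original ones.

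## References

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28(3):253–263.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Stat.*, 37(4):1705–1732.

Bomze, I. M. and de Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 24:163–185.

Candes, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Stat.*, 35(6):2313–2351.

de Klerk, E., Laurent, M., and Sun, Z. (2015). An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Math. Program.*, 151:433–457.

Haviv, I. and Regev, O. (2015). The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.

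Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19(3):881–904. arXiv:1401.2188.

Ma, X. and Kundu, S. (2022). High-dimensional measurement error models for Lipschitz loss. arXiv:2210.15008.

Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11:2241–2259.

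Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *Ann. Stat.*, 38(5):2620–2651.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*, 59(6):3434–3447.

Sørensen, Ø., Hellton, K. H., Frigessi, A., and Thoresen, M. (2018). Covariate selection in high-dimensional generalized linear models with measurement error. *J. Comput. Graph. Stat.*, 27(4):739–749.
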